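# The Realized Price of $\epsilon$-Best-Arm Identification in Pay-Per-Reward Bandits with Correlated Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In pay-per-reward bandits, an $\epsilon$-best arm can be found with probability $1-\delta$ at a cost that is logarithmic in $1/\delta$ and independent of the number of arms (Sabato, 2019). This cost charges each pull its *expected* reward. We determine how far the guarantee extends to the amount that is *actually paid*. Suppose that rewards lie in $[0,1]$, their means sum to at most $W$, and the total reward of any set of arms has variance at most $V$ times its mean, for known $W,V\ge1$. Let $\epsilon,\delta$ be sufficiently small, and allow $T$ simultaneous pulls, where $T$ is at least a large constant times the smallest feasible number. In the worst case over the number of arms, the optimal budget is

$$\Theta\left(\frac{W\log(1/\delta)}{\epsilon^2}+\frac{\log(1/\delta)}{\epsilon}\min\left\{\frac{W}{\delta\log\frac{\epsilon T}{\log(1/\delta)}},\ \sqrt{\frac{VW}{\delta T}}\right\}\right).$$

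We also find the leading constant of the second term. If undiscovered arms can only be pulled all together, a polynomial dependence on $1/\delta$ is necessary even with unlimited time.

## 1 Introduction

Consider an advertiser who has a few months and a fixed sum of money to choose among a vast number of search expressions. Each hour, the ad is linked to some set of expressions, and every click is billed. Most expressions are almost never clicked. Once in a while, however, a news event sends traffic to many of them at once. Such events may add little to the expected bill, and yet one of them can use up the whole budget. How much money must be set aside to finish the survey on time with probability $1-\delta$?

Sabato [12] introduced the *pay-per-reward* setting to model surveys of this kind. Sets of arms can be pulled simultaneously, and dependence between arms is measured by a parameter $V$. Her algorithm, MAB-PPR, has cost $O(W\log(1/\delta)\max\{1/\epsilon^2,V/\epsilon\})$, where $W$ is the total expected reward. The *cost* is the sum of the means of the pulled arms. We call the sum of their observed rewards the *payment*.

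For independent bounded rewards, a cost bound yields a similar payment bound. Independence can be enforced by pulling one arm at a time, but then the duration of the survey grows with the number of arms. The question is whether the payment and the duration can both be small.

*Our contribution.* We prove matching lower and upper bounds on the payment under a deadline of $T$ steps. They hold for rewards in $[0,1]$, known bounds $W,V\ge1$, small $\epsilon,\delta$, and $T\ge C\epsilon^{-2}\log(W/\delta)$ for a constant $C$. The optimal cost in this setting has order $H=W\log(1/\delta)/\epsilon^2$ for every $V$. The optimal payment has a second term, which we determine with its leading constant. In particular, a payment of $O(H)$ requires

$$T\ \ge\ \min\big\{e^{\Omega(\epsilon/\delta)},\ \Omega\big(V\epsilon^2/(W\delta)\big)\big\}.$$

We prove two further tight bounds. The first has no deadline, and applies to the restricted access that [12] uses for an unbounded number of arms. The second shows that for sufficiently small $\delta$, an algorithm that is not told $V$ must lose an unbounded factor.

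The idea is as follows. Almost every arm must be pulled about $n=\log(1/\delta)/\epsilon$ times, or a good arm may be missed. The deadline therefore forces large sets to be pulled. Bursts of one fixed size can be avoided, either by pulling sets so small that a burst is affordable, or by finishing in so few steps that a burst is unlikely. Our lower bound uses a St. Petersburg distribution of burst sizes, under which all set sizes are about equally dangerous per pulled arm. The matching algorithm splits the arms into groups of very *unequal* sizes.

**Paper structure.** Section 2 defines the setting, and Section 3 states the results. Section 4 presents the algorithm. The proofs are in Section 5, with two auxiliary lemmas deferred to the appendices. Section 6 concludes.

### 1.1 Related work

[4] and [10] gave matching bounds for $\epsilon$-best-arm identification with unit costs. The closest work to ours is [12], which proves an upper bound on the cost and does not analyze the payment. Our lower bounds are consistent with that result. MAB-PPR does not need to know $W$, and it allows some unbounded rewards. Our lower bounds apply to that more general setting as well, while our upper bounds use bounded rewards and a known $W$.

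[7] minimize expected cost on a fixed instance as $\delta\to0$. [9] impose a hard budget with random resource consumption, and show that the randomness can make identification harder. In both works one arm is pulled per step, and the required cost is logarithmic in $1/\delta$. [1, 13] study deadlines that limit the number of adaptive rounds. Our deadline limits the number of independent draws of the reward vector. [11] use simultaneous pulls of correlated arms to reduce the number of samples. We know of no earlier bounds on the trade-off between payment and time for correlated arms.

Several of our tools are classical. [3] studied unequal weightings of St. Petersburg variables. Controlling a weighted sum through the counting function of its weights goes back to [6], and separating the largest summand by truncation is as in [5]. Our refinement subroutine combines median elimination [4] with median-of-means [2], and its analysis adapts the batch-counting argument of [12, Lemma 5.2].

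## 2 Setting and Preliminaries

An *instance* is the distribution of a vector $\mathbf X\in[0,1]^K$. Let $w_i=\mathbb E X_i$ be the *weight* of arm $i$. For $A\subseteq[K]$, write $X_A=\sum_{i\in A}X_i$ and $W_A=\mathbb EX_A$. An arm is *$\epsilon$-best* if its weight is at least $\max_iw_i-\epsilon$.

For $W\ge1$ and $V\in[1,\infty]$, let $\mathcal P(W,V)$ be the class of instances, with any finite $K$, such that

$$W_{[K]}\le W,\qquad \mathrm{Var}(X_A)\le VW_A\quad\text{for all }A\subseteq[K].$$

For $V=\infty$ the second condition is dropped. For finite $V$, these instances satisfy Assumptions 2.1 and 2.2 of [12].

In *step* $t$, the algorithm chooses a set $A_t$, possibly at random, based on its past observations. An independent copy $\mathbf X^t$ of $\mathbf X$ is drawn, and the algorithm observes $(X^t_i)_{i\in A_t}$. The *cost* of a run is $\sum_tW_{A_t}$, and its *payment* is $\sum_tX^t_{A_t}$.

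An algorithm *succeeds with budget $B$* on an instance if, with probability at least $1-\delta$, it returns an $\epsilon$-best arm and pays at most $B$. A *$T$-step algorithm* never takes more than $T$ steps. Let $B_T(W,V)$ be the infimum of the budgets $B$ such that, for every $K$, some $T$-step algorithm succeeds with budget $B$ on all $K$-arm instances in $\mathcal P(W,V)$. The algorithm may know all the parameters.

Logarithms are natural. We use the notation

$$L=\log(1/\delta),\qquad n=L/\epsilon,\qquad H=WL/\epsilon^2,\qquad G=T/n.$$

The parameters are *$C$-admissible* if $\epsilon,\delta\le1/C$ and $T\ge C\epsilon^{-2}\log(W/\delta)$. This implies $G\ge C^2$. Up to the constant, the condition on $T$ is necessary even with an unlimited budget (Lemma 5.4).

We use a standard form of the Chernoff bound.

**Lemma 2.1.** *Let $Y_1,\dots,Y_N\in[0,d]$ be adapted to a filtration $(\mathcal F_t)$, with $\sum_t\mathbb E[Y_t\mid\mathcal F_{t-1}]\le\mu$ almost surely. For $s\in(0,1]$, with probability at least $1-\delta^2$, we have $\sum_tY_t\le(1+s)\mu+2dL/s$.*

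*Proof.* By convexity, $\mathbb E[e^{sY_t/d}\mid\mathcal F_{t-1}]\le\exp((e^s-1)\mathbb E[Y_t\mid\mathcal F_{t-1}]/d)$. Hence $\mathbb Ee^{s\sum_tY_t/d}\le e^{(e^s-1)\mu/d}$. Apply Markov's inequality and $e^s-1\le s(1+s)$. $\square$

## 3 Main results

Define

$$B_1=\frac{nW}{\delta\log G},\qquad B_2=\sqrt{\frac{nVW}{\delta G}},\qquad \Phi=\begin{cases}B_2/2&\text{if }B_2\le B_1,\\[2pt] B_1/(1+B_1^2/B_2^2)&\text{if }B_2>B_1.\end{cases}$$

Thus $\frac12\min\{B_1,B_2\}\le\Phi\le\min\{B_1,B_2\}$, and $\Phi=B_1$ when $V=\infty$.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is a constant $C$ such that for all $W\ge1$, $V\in[1,\infty]$ and $C$-admissible $\epsilon,\delta,T$,*

$$\max\{H/1000,\ (1-\eta)\Phi\}\ \le\ B_T(W,V)\ \le\ CH+(1+\eta)\Phi .$$

*Moreover:*

1. *For each fixed $K\ge CW$, a budget of $\min\{(1-\eta)\Phi,\ K/(CG)\}$ is necessary.*
2. *The displayed lower bound also holds for the class of $\{0,1\}$-valued instances in $\mathcal P(W,V+1)$.*

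This gives the formula in the abstract. By part 1, a linear dependence on the number of arms reappears, until the payment reaches $\Phi$. Taking $\eta=1/2$, a budget of $\rho H$ is possible only if

$$T\ge\min\left\{n\,e^{\epsilon/(4\rho\delta)},\ \frac{V\epsilon^2}{16\rho^2W\delta}\right\}.$$

To handle an unbounded number of arms, [12] assumes that all arms can be pulled together, and that those with a positive reward are then listed. We formalize this as the *discovery model*. An arm is *known* once a positive reward has been observed from it. A step pulls any set of known arms, together with either all of the unknown arms or none of them. The algorithm returns a known arm or a uniformly random arm. Define $B_{\rm disc}(W,V)$ like $B_T(W,V)$, for such algorithms and with no deadline.

**Theorem 3.2.** *Let $\Lambda=\min\{nW/\delta,\sqrt{nVW/\delta}\}$. For every $\eta\in(0,1)$ there is a constant $C$ such that for all $W\ge1$, $V\in[1,\infty]$ and $\epsilon,\delta\le1/C$,*

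$$\max\{H/1000,\ (1-\eta)\Lambda\}\ \le\ B_{\rm disc}(W,V)\ \le\ CH+(1+\eta)\Lambda .$$

Lastly, let $\rho^*$ be the infimum of the factors $\rho$ such that, for every $K$, a single $T$-step algorithm succeeds with budget $\rho B_T(W,V)$ on the $K$-arm instances of $\mathcal P(W,V)$, for all $V\in[1,\infty]$ simultaneously.

**Theorem 3.3.** *There is a universal constant $C$ such that for $W\ge1$ and $C$-admissible parameters with $\delta\le1/(WT^2)$, we have $\rho^*=\Theta(\log G/\log\log G)$.*

## 4 The SPLIT-PPR algorithm

The upper bounds are all attained by Alg. 1, with different choices of the vector $p$.

---
**Algorithm 1** SPLIT-PPR

**Input:** $\epsilon,\delta,W$; an accuracy parameter $\gamma\in(0,1/20]$; a probability vector $p=(p_1,\dots,p_D)$.

1. Set $m=\lceil(1+\gamma)n\rceil$, $\theta=\gamma/(4\log(4/\gamma))$ and $g=\lceil2/(\gamma\theta)\rceil$.
2. *Screening.* Make $m$ passes. In each pass, give every arm an independent label drawn from $p$. Then, for $j=1,\dots,D$, use one step to pull the arms with label $j$.
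3. Let $S$ be the set of arms whose total observed reward is at least $\theta L$. If $S=\emptyset$, **return** a uniformly random arm.
4. *Refinement.* Run $\mathrm{Refine}(S)$ and **return** its output. Whenever it requests a pull of a set $A$, split $A$ by a fixed rule into $g$ parts of size at most $\lceil|A|/g\rceil$, and pull the parts in $g$ separate steps.
---

Screening discards arms that have produced almost no reward. Every survivor has already been paid at least $\theta L$, so the number of survivors is small compared with the money spent. This limits the damage that a burst can do during refinement. The subroutine Refine is given in Appendix A, where we prove the following.

**Lemma 4.1.** *Let $\epsilon,\delta\le1/3$, $W\ge1$, and let $S\ne\emptyset$ satisfy $W_S\le W$. In every run, $\mathrm{Refine}(S)$ makes $O(\epsilon^{-2}\log(W/\delta))$ requests and has cost $O(H)$. With probability at least $1-3\delta^2$, it returns an $\epsilon$-best arm of $S$. This holds for arbitrary dependence between the arms within a request.*

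Taking $S=[K]$ shows that when $W$ is known, $V$ is not needed to bound the cost. Its effect is on the payment.

The risk in screening is governed by the number of groups above each size. We say that $p$ is *$(\alpha,\beta)$-spread* if

$$|\{j:p_j>f\}|\le\alpha/f+\beta/f^2\qquad\text{for all }f>0 .$$

We call $b>0$ *safe* for $p$ if, for some $\alpha,\beta\ge0$ such that $p$ is $(\alpha,\beta)$-spread,

$$n\left(\frac{\alpha W}{b}+\frac{\beta VW}{b^2}\right)\le\delta. \tag{1}$$

When $V=\infty$, we require $\beta=0$ and omit the second term.

## 5 Analysis

Fix $\gamma\in(0,1/20]$. Throughout, $\epsilon$ and $\delta$ are sufficiently small, and $T\epsilon^2/\log(W/\delta)$ is sufficiently large, as functions of $\gamma$ alone. We write $O_\gamma(\cdot)$ for bounds whose constants depend only on $\gamma$. Set $\epsilon'=(1+\gamma)\epsilon\le\gamma$.

We first define the hard instances and state four lemmas. We then prove Theorem 3.1, the lemmas, and the two remaining theorems, in this order.

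Let $a\ge0$, let $R\ge0$ be a bounded random variable, and put $\mu=a+\mathbb ER$. In the *background instance* $\nu$, all $K$ arms have the same reward $(a+R)/K$. In the *planted instance* $\nu^j$, the reward of arm $j$ is replaced by $1$ with probability $\epsilon'$, independently of $R$. We require

$$\mu\le(1-\gamma)W,\qquad \mathbb ER^2\le V\mu,\qquad K\ge\max\{2W/\gamma,\ a+\sup R\}. \tag{2}$$

For a run of an algorithm, let $f_t=|A_t|/K$, with $f_t=0$ after it stops.

**Lemma 5.1.** *Under (2), $\nu$ and every $\nu^j$ belong to $\mathcal P(W,V)$, and $j$ is the only $\epsilon$-best arm of $\nu^j$.*

**Lemma 5.2.** *Assume (2). Suppose that for every $j$, a $T$-step algorithm returns $j$ on $\nu^j$ with probability at least $1-\delta$. Then for any event $E$ with $\mathbb P_\nu[E]\ge1-2\delta$,*

$$\mathbb E_\nu\Big[\mathbb I[E]\sum_tf_t\Big]\ge(1-4\gamma)n .$$

**Lemma 5.3.** *If $b$ is safe for $p$, then SPLIT-PPR succeeds with budget $(1+8\gamma)b+O_\gamma(H)$ on $\mathcal P(W,V)$. If $D\le(1-3\gamma)G$, it takes at most $T$ steps.*

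**Lemma 5.4.** *On the instances of $\mathcal P(W,1)$ with independent Bernoulli arms, a budget of $H/1000$ is necessary even without a deadline. A deadline of $\Omega(\epsilon^{-2}\log(W/\delta))$ is necessary even with an unlimited budget.*

The variable $R$ will have a truncated St. Petersburg distribution. Let $\kappa\in(0,1]$, $b>0$ and $0<u<v\le1$. A *$(\kappa,b,u,v)$-burst* equals $b/F$ with probability $\kappa(v-u)$, where $F$ is uniform on $[u,v]$, and equals $0$ otherwise. Direct integration gives

$$\mathbb P[fR\ge b]=\kappa(\min\{f,v\}-u)_+,\qquad \mathbb ER=\kappa b\log\frac vu,\qquad \mathbb ER^2\le\frac{\kappa b^2}{u}. \tag{3}$$

The risk of a step is therefore linear in the fraction of arms pulled, over the whole range $[u,v]$. This is why adaptivity does not help.

One parameter links the lower and upper bounds:

$$x=\min\Big\{\frac12,\ \frac{B_1^2}{B_1^2+B_2^2}\Big\}.$$

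For $V=\infty$ we have $x=0$ and $\Phi=B_1$. For finite $V$, substituting in each of the two cases defining $\Phi$ gives

$$\Phi\le(1-x)B_1,\qquad \Phi^2=x(1-x)B_2^2,\qquad (1-2x)\frac{B_1}{\Phi}+x^2\frac{B_2^2}{\Phi^2}=1. \tag{4}$$

*Proof of Theorem 3.1.* Take $\gamma=\eta/20$.

**Lower bound.** The term $H/1000$ is given by Lemma 5.4. Let $0<b\le(1-14\gamma)\Phi$ and $K\ge(2/\gamma)\max\{W,bG\}$. Let $R$ be a $(\kappa,b,u,1)$-burst with

$$\kappa=\frac{\delta}{(1-12\gamma)(1-x)n},\qquad u=\frac{x+\gamma}{G}.$$

Since $G$ is large, $\log(1/u)\le\log(G/\gamma)\le(1+\gamma)\log G$. By (3) and (4),

$$\mathbb ER\le\frac{(1-14\gamma)(1+\gamma)}{1-12\gamma}W\le(1-\gamma)W .$$

For finite $V$ they also give

$$\mathbb ER^2\le\frac{(1-14\gamma)^2}{1-12\gamma}\cdot\frac{x}{x+\gamma}\cdot VW\le(1-\gamma)VW .$$

Set $a=(1-\gamma)W-\mathbb ER\ge0$. Then $\mu=(1-\gamma)W$ and $a+\sup R\le W+bG/\gamma\le K$, so (2) holds.

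Consider any $T$-step algorithm that returns $j$ on each $\nu^j$ with probability at least $1-\delta$. Run it on $\nu$, and let $R_t$ be the copy of $R$ in step $t$. Let $\sigma$ be the first step with $f_tR_t\ge b$, or $\infty$ if there is none. We claim that

$$\mathbb P_\nu[\sigma\le T]>\frac{\delta}{1-\gamma}. \tag{5}$$

Suppose not. Then Lemma 5.2 applies to $E=\{\sigma>T\}$. Both $f_t$ and the event $\{\sigma\ge t\}$ are determined before $R_t$ is drawn. Hence, by (3),

$$\begin{aligned}\mathbb P_\nu[\sigma\le T]&=\kappa\,\mathbb E_\nu\sum_{t=1}^T\mathbb I[\sigma\ge t]\,(f_t-u)_+\ \ge\ \kappa\Big(\mathbb E_\nu\Big[\mathbb I[E]\sum_tf_t\Big]-Tu\Big)\\&\ge\kappa n(1-x-5\gamma)\ \ge\ \frac{1-10\gamma}{1-12\gamma}\,\delta\ >\ \frac{\delta}{1-\gamma},\end{aligned}$$

where we used $Tu=(x+\gamma)n$ and $1-x\ge1/2$. This contradiction proves (5).

Step $\sigma$ alone pays at least $b$. By Lemma 5.1, no $T$-step algorithm can therefore succeed on the $K$-arm instances of $\mathcal P(W,V)$ with a budget below $b$. Taking $b=(1-14\gamma)\Phi$ proves the displayed lower bound. Taking $b=\min\{(1-14\gamma)\Phi,\gamma K/(2G)\}$ proves part 1.

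For part 2, let $b=(1-14\gamma)\Phi$. If $b<\gamma^{-3}$, then $b\le H/1000$ and Lemma 5.4 suffices. Otherwise, in $\nu$ and each $\nu^j$, replace the rewards $X_i$ by conditionally independent Bernoulli variables with means $X_i$. This preserves the weights and increases $\mathrm{Var}(X_A)$ by at most $W_A$, so the new instances lie in $\mathcal P(W,V+1)$.

A successful algorithm for these instances can be run on $\nu$ and $\nu^j$ by rounding its observations, so (5) applies to it. Given the past and $R_\sigma$, the rounded payment in step $\sigma$ is binomial with mean at least $b$. By Chebyshev's inequality, it is at least $(1-\gamma)b$ with probability at least $1-1/(\gamma^2b)\ge1-\gamma$. By (5), the algorithm pays at least $(1-\gamma)b\ge(1-\eta)\Phi$ with probability greater than $\delta$.

**Upper bound.** Let $D_1=\lfloor\gamma G\rfloor$ and $D_2=\lfloor(1-4\gamma)G\rfloor$. Since $G$ is large,

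$$h:=\sum_{j\le D_1}\frac1j\ge(1-3\gamma)\log G,\qquad z:=\sum_{j\le D_2}\frac1{\sqrt j}\ge2(1-3\gamma)\sqrt G .$$

Let $p$ be the probability vector whose $D_1+D_2\le(1-3\gamma)G$ entries are

$$\frac{1-2x}{hj}\quad(j\le D_1),\qquad\qquad\frac{2x}{z\sqrt j}\quad(j\le D_2).$$

It is $(\alpha,\beta)$-spread with $\alpha=(1-2x)/h$ and $\beta=4x^2/z^2$. For $b=\Phi/(1-3\gamma)$, the left-hand side of (1) is at most

$$\delta\Big((1-2x)\frac{B_1}{\Phi}+x^2\frac{B_2^2}{\Phi^2}\Big)=\delta,$$

by (4), where the second term is absent if $V=\infty$. So $b$ is safe. Lemma 5.3 gives the upper bound, since $(1+8\gamma)/(1-3\gamma)\le1+\eta$. $\square$

We now prove the lemmas. Lemma 5.4 follows from a standard change of measure, given in Appendix B.

*Proof of Lemma 5.1.* Let $Y=(a+R)/K\in[0,1]$. Under $\nu$,

$$\mathrm{Var}(X_A)=|A|^2\mathrm{Var}(Y)\le|A|^2V\mu/K^2\le V|A|\,\mathbb EY=VW_A .$$

The same holds under $\nu^j$ if $j\notin A$. If $j\in A$, then $X_A=|A|Y+(1-Y)Z$ for an independent Bernoulli variable $Z$ with mean $\epsilon'$. Conditioning on $Y$,

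$$\begin{aligned}\mathrm{Var}(X_A)&=(|A|-\epsilon')^2\mathrm{Var}(Y)+\epsilon'(1-\epsilon')\mathbb E(1-Y)^2\\&\le V|A|\,\mathbb EY+\epsilon'\mathbb E(1-Y)\le VW_A .\end{aligned}$$

The total weight is at most $\mu+\epsilon'\le W$. The weight of arm $j$ exceeds every other weight by $\epsilon'(1-\mu/K)\ge(1+\gamma)(1-\gamma/2)\epsilon>\epsilon$. $\square$

*Proof of Lemma 5.2.* Let $m_0=\lfloor(1-3\gamma)n\rfloor$. Since $\epsilon'\le\gamma$ and $(1-3\gamma)(1+\gamma)\le(1-\gamma)^2$,

$$(1-\epsilon')^{m_0}\ge\exp\Big(-\frac{m_0\epsilon'}{1-\epsilon'}\Big)\ge\delta^{1-\gamma}. \tag{6}$$

Let $N_j$ be the number of pulls of arm $j$, and let $r$ be the returned arm. Couple the runs on $\nu$ and $\nu^j$ by using the same internal randomness and the same variables $R_t$. On $\nu^j$, the $i$-th of a sequence of independent coins decides whether the $i$-th pull of arm $j$ is replaced by $1$.

If $N_j\le m_0$ on $\nu$ and the first $m_0$ coins cause no replacement, the two runs coincide. The coins are independent of the run on $\nu$, so (6) gives

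$$\delta\ge\mathbb P_{\nu^j}[r\ne j]\ge\delta^{1-\gamma}\,\mathbb P_\nu[N_j\le m_0,\ r\ne j].$$

Thus $\mathbb P_\nu[N_j\le m_0]\le\delta^\gamma+\mathbb P_\nu[r=j]$. Since $\sum_tf_t=\frac1K\sum_jN_j$, averaging over $j$ yields

$$\mathbb E_\nu\Big[\mathbb I[E]\sum_tf_t\Big]\ge(m_0+1)\Big(1-2\delta-\delta^\gamma-\frac1K\Big)\ge(1-3\gamma)(1-\gamma)n\ge(1-4\gamma)n.\qquad\square$$

*Proof of Lemma 5.3.* We have $m\le(1+2\gamma)n$. If $D\le(1-3\gamma)G$, screening takes $mD\le(1-\gamma)T$ steps. Refinement takes $O_\gamma(\epsilon^{-2}\log(W/\delta))\le\gamma T$ steps. This proves the claim about the deadline.

**Correctness.** If all weights are at most $\epsilon$, every answer is correct. Otherwise, let $Y$ be the total screening reward of a best arm. It is a sum of $m$ independent variables in $[0,1]$, each with mean at least $\epsilon$. For $s=\log(4/\gamma)$,

$$\mathbb P[Y<\theta L]\le e^{s\theta L}\,\mathbb Ee^{-sY}\le\exp\big(\gamma L/4-m\epsilon(1-\gamma/4)\big)\le\delta^{1+\gamma/4}.$$

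By Lemma 4.1, the answer is wrong with probability at most $\delta^{1+\gamma/4}+3\delta^2$.

**Payment for screening.** If screening step $t$ pulls label $j$, put $\pi_t=p_j$. Then $\sum_t\pi_t=m$. Define

$$M_t=X^t_{[K]},\qquad Q_t=(M_t-W)_+,\qquad\xi_t=\pi_tQ_t .$$

The $Q_t$ are i.i.d. Since $\mathbb EM_t\le W$, we have $\mathbb EQ_t\le W$ and $\mathbb EQ_t^2\le\mathrm{Var}(M_t)\le VW$. For $y>0$, the spread property and (1) give

$$\begin{aligned}\Psi(y):=\sum_t\mathbb P[\xi_t>y]&=m\,\mathbb E|\{j:p_jQ_1>y\}|\\&\le m\Big(\frac{\alpha W}{y}+\frac{\beta VW}{y^2}\Big)\le(1+2\gamma)\delta\max\Big\{\frac by,\frac{b^2}{y^2}\Big\}.\end{aligned}$$

Set $y_1=(1+4\gamma)b$ and $y_0=\gamma b/(2L)$. Consider three events.

- Some $\xi_t$ exceeds $y_1$. This has probability at most $\Psi(y_1)\le(1-\gamma)\delta$.
- Two of the $\xi_t$ exceed $y_0$. By independence, this has probability at most $\Psi(y_0)^2\le64\delta^2L^4/\gamma^4$.
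- $\sum_t\min\{\xi_t,y_0\}>2mW+\gamma b$. By Lemma 2.1 with $s=1$, this has probability at most $\delta^2$.

If none of them occurs, then $\sum_t\xi_t\le y_1+2mW+\gamma b$, and so

$$\sum_t\pi_tM_t\le mW+\sum_t\xi_t\le(1+5\gamma)b+3mW .$$

Condition on the full reward vectors of all screening steps. The only remaining randomness is in the labels. The screening payment $\Pi_1$ is then a sum of $mK$ independent variables in $[0,1]$, one for each arm and pass, and its mean is $\sum_t\pi_tM_t$. By Lemma 2.1 with $s=\gamma$, outside one more event of probability $\delta^2$,

$$\Pi_1\le(1+\gamma)(1+5\gamma)b+O_\gamma(H).$$

**Payment for refinement.** Condition on the screening phase. We have $|S|\le\Pi_1/(\theta L)$, so each refinement step pays at most $\lceil|S|/g\rceil\le1+\gamma\Pi_1/(2L)$. The conditional expectations of these payments sum to the cost of Refine, which is $O(H)$. By Lemma 2.1 with $s=1$, with probability at least $1-\delta^2$, refinement pays at most $\gamma\Pi_1+O(H)$.

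The total payment is thus at most $(1+\gamma)^2(1+5\gamma)b+O_\gamma(H)\le(1+8\gamma)b+O_\gamma(H)$. The failure probabilities sum to at most

$$(1-\gamma)\delta+\delta^{1+\gamma/4}+6\delta^2+64\delta^2L^4/\gamma^4,$$

which is at most $\delta$ for sufficiently small $\delta$. $\square$

This completes the proof of Theorem 3.1. The other two theorems use variants of the same constructions.

*Proof of Theorem 3.2.* Take $\gamma=\eta/20$. With $p=(1)$, SPLIT-PPR obeys the discovery model. This vector is both $(1,0)$-spread and $(0,1)$-spread, so $\Lambda$ is safe. Lemma 5.3 gives the upper bound, and Lemma 5.4 gives the term $H/1000$.

For the remaining bound, let $b=(1-7\gamma)\Lambda$ and $\kappa=\delta/((1-6\gamma)n)$. Let $R=b$ with probability $\kappa$, and $R=0$ otherwise. With $\mu=(1-\gamma)W$, we have $\mathbb ER\le\mu$ and $\mathbb ER^2\le V\mu$. Put $M=\mu-\mathbb ER+R$ and $s=\lceil W+b\rceil\ge M$.

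In the background instance, an independent uniformly random set $U$ of $s$ arms receives reward $M/s$ per arm, and the other arms receive $0$. If $|A|=fK$, the hypergeometric variable $|U\cap A|$ has mean $sf$ and variance at most $sf(1-f)$. Hence

$$\mathrm{Var}(X_A)\le f(1-f)\frac{\mathbb EM^2}{s}+f^2\mathrm{Var}(M)\le f(1-f)\mu+f^2V\mu\le VW_A .$$

In the planted instance, the reward of arm $1$ is instead an independent Bernoulli variable with mean $\epsilon'$. Both instances are in $\mathcal P(W,V)$. We take $K$ large in terms of all the other parameters. In particular, arm $1$ is the only $\epsilon$-best arm of the planted instance.

Suppose that an algorithm succeeds on both instances with a budget $B<b$. Call a step *wide* if it pulls the unknown arms. Let $E$ be the event that on the background instance, the algorithm stops after at most $m_0=\lfloor(1-3\gamma)n\rfloor$ wide steps.

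Except with probability $(m_0s+1)/K$, arm $1$ is outside $U$ in the first $m_0$ wide steps and is not selected as a random answer. If in addition $E$ holds and the first $m_0$ planted rewards are zero, the coupled run on the planted instance is identical and returns a wrong arm. By (6),

$$\mathbb P[E]\le\delta^\gamma+(m_0s+1)/K.$$

For $i\le m_0+1$, let $E_i$ be the event that on the background instance, an $i$-th wide step is taken and at most $B$ was paid before it. Every successful run outside $E$ belongs to $E_i$, so $\mathbb P[E_i]\ge1-\delta-\mathbb P[E]\ge1-\gamma$.

Before this step at most $m_0s$ arms are known. Given $E_i$, with probability at least $\kappa(1-m_0s^2/K)\ge(1-\gamma)\kappa$, the step has $R=b$ and $U$ contains no known arm. The step then pays at least $b$. Since $b>B$, these failures are disjoint for different $i$. Their total probability is at least

$$(m_0+1)(1-\gamma)^2\kappa\ge\frac{1-5\gamma}{1-6\gamma}\,\delta>\delta,$$

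a contradiction. $\square$

*Proof of Theorem 3.3.* Take $\gamma=1/20$. From $\delta\le1/(WT^2)$ and $T\ge\epsilon^{-2}$ we get $H\le\min\{B_1,B_2\}$ for every $V\ge1$. By Theorem 3.1, $B_T(W,V)=\Theta(\min\{B_1,B_2\})$.

**Upper bound.** Let $s=\log G$ and $D=\lfloor G/2\rfloor$. Set $p_j=1/(h(j+G/s))$ for $j\le D$, where $h$ is the normalizing constant. An integral comparison gives $h\ge\log(s/4)$.

The number of entries above $f$ is at most $1/(hf)$, and it is zero unless $f<s/(hG)$. Hence $p$ is both $(1/h,0)$-spread and $(0,s/(h^2G))$-spread. So $B_1s/h$ is safe, and for finite $V$ so is $B_2\sqrt s/h$. Since $p$ does not depend on $V$, Lemma 5.3 gives $\rho^*=O(\log G/\log\log G)$.

**Lower bound.** Let $B_2$ refer to $V=1$, let $\rho\ge1$, and let $K$ be sufficiently large. Suppose that one $T$-step algorithm succeeds with budget $\rho B_1$ on $\mathcal P(W,\infty)$ and with budget $\rho B_2$ on $\mathcal P(W,1)$. It suffices to show that $\rho=\Omega(\log G/\log\log G)$.

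Write $\mathbb E_0$ for expectation on the background instance with $a=W/2$ and $R=0$. By Lemmas 5.1 and 5.2, $\mathbb E_0\sum_tf_t\ge0.8n$.

Let $\kappa=20\delta/n$, so that $\kappa T\le20/T\le1/8$. Keep $a=W/2$ and let $R$ be a $(\kappa,b,u,v)$-burst. Until the first nonzero $R_t$, the run is the same as with $R=0$. For each $t\le T$, the probability that no nonzero value occurs before step $t$ is at least $1/2$. Therefore, if the algorithm succeeds on this instance with a budget below $b$, then by (3),

$$\mathbb E_0\sum_t(\min\{f_t,v\}-u)_+\le2\delta/\kappa=n/10. \tag{7}$$

Set $\lambda=G^{1/(160\rho)}$, $u_0=1/(2G)$ and $u_1=\lambda u_0<1$. Suppose that $\lambda\ge320\rho^2$. Then (7) applies to both of the following bursts.

- The $(\kappa,2\rho B_1,u_0,u_1)$-burst has mean $W/4$. It satisfies (2) with $V=\infty$.
- The $(\kappa,2\rho B_2,u_1,1)$-burst has $\mathbb ER^2\le160\rho^2W/\lambda\le W/2$. By Cauchy–Schwarz, $\mathbb ER\le\sqrt{\kappa\,\mathbb ER^2}\le W/4$. It satisfies (2) with $V=1$.

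Every $f\in[0,1]$ satisfies $f\le u_0+(\min\{f,u_1\}-u_0)_+ +(f-u_1)_+$. Summing over the steps gives $\mathbb E_0\sum_tf_t\le n/2+n/10+n/10<0.8n$, a contradiction.

Hence $\lambda<320\rho^2$. Equivalently, $\log G<160\rho\log(320\rho^2)$, which implies the required bound on $\rho$. $\square$

## 6 Conclusion

The pay-per-reward guarantee of [12] cannot be transferred to realized payments under a variance assumption alone, unless the deadline is long and undiscovered arms can be pulled in separate groups. For bounded rewards and small $\epsilon,\delta$, we determined the optimal payment, including the leading constant of the term caused by dependence. Matching upper bounds for unbounded rewards, or without a known bound on $W$, remain open.

## A The Refine subroutine

Let $\omega=\log(W/\delta)/L$ and $J=\lceil\log_{16}\omega\rceil$. For $j=0,\dots,J$, set

$$k_j=\lceil W/16^j\rceil,\qquad\epsilon_j=\epsilon2^{-j-2},\qquad\ell_j=\lceil2^{12}/\epsilon_j^2\rceil,$$

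and let $q_j$ be the least odd integer that is at least $32(2L+j)$.

In round $j$, Refine does nothing if $|S|\le k_j$. Otherwise, it pulls $S$ in $q_j$ batches of $\ell_j$ requests each. It scores each arm by the median of its batch means, and replaces $S$ by the $k_j$ arms with the highest scores. After round $J$, it pulls $S$ another $\lceil8\epsilon^{-2}\log(2k_J/\delta^2)\rceil$ times and returns an arm with the largest mean in these pulls.

*Proof of Lemma 4.1.* At the start of round $j$ we have $W_S\le16k_j$. For $j=0$ this follows from $W_S\le W$. For $j\ge1$ it follows from $W_S\le|S|\le k_{j-1}$.

Fix a round that is not skipped. Let $i^*$ be a best arm of the current set, and let $\tau=w_{i^*}-\epsilon_j/2$. Call arm $i$ *bad* if $w_i<w_{i^*}-\epsilon_j$. Call a batch *clean* if the batch mean of $i^*$ exceeds $\tau$, and at most $k_j/4$ bad arms have a batch mean above $\tau$.

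We have $\mathrm{Var}(X_i)\le w_i\le1$. By Chebyshev's inequality, the first condition fails with probability at most $2^{-10}$, and the expected number of bad arms above $\tau$ is at most $4W_S/(\ell_j\epsilon_j^2)\le k_j/64$. By Markov's inequality, a batch is clean with probability at least $7/8$. The batches are independent. By Hoeffding's inequality, at least $3q_j/4$ of them are clean, except with probability $e^{-q_j/32}\le\delta^2e^{-j}$.

In that case the score of $i^*$ exceeds $\tau$. A bad arm whose score exceeds $\tau$ is above $\tau$ in more than $q_j/4$ clean batches. The clean batches contain at most $q_jk_j/4$ such occurrences in total, so there are fewer than $k_j$ such arms. Hence some retained arm is not bad.

Over all rounds, the best weight drops by at most $\sum_j\epsilon_j\le\epsilon/2$, except with probability $2\delta^2$. By Hoeffding's inequality and a union bound, all the final estimates are accurate to $\epsilon/4$, except with probability $\delta^2$. This proves correctness.

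Since $L\ge1$, we have $1\le\omega\le W$. Also $16^J\le16\omega$, so $k_j\le17W/16^j$ for all $j\le J$. Round $j$ costs at most $16k_jq_j\ell_j=O(W4^{-j}(L+j)/\epsilon^2)$. The final pulls cost $O((W/\omega)\cdot\omega L/\epsilon^2)$. The total is $O(H)$.

Finally, $4^J\le4\sqrt\omega$ and $L+J=O(L\sqrt\omega)$. The number of requests is therefore $O(\omega L/\epsilon^2)=O(\epsilon^{-2}\log(W/\delta))$. $\square$

## B Proof of Lemma 5.4

Take $k=\lfloor2W\rfloor\ge\max\{2,W\}$ independent Bernoulli arms. Under $\mathbb P_0$ all means are $1/4$. Under $\mathbb P_j$ the mean of arm $j$ is $1/4+2\epsilon$, so it is the only $\epsilon$-best arm. For $\epsilon\le1/8$ these instances lie in $\mathcal P(W,1)$, and the KL divergence between the two Bernoulli distributions is at most $22\epsilon^2$ in either direction.

We use the following case of [8, Lemma 1]. Suppose that two such instances $\mathbb P,\mathbb P'$ differ only in arm $j$, with divergence $\Delta$ from the first to the second. Let an algorithm pull one arm at a time and stop almost surely, after $N_j$ pulls of arm $j$. Then for any event $E$ determined by its run,

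$$\Delta\,\mathbb EN_j\ge\mathrm{kl}(\mathbb P[E],\mathbb P'[E])\ge\mathbb P[E]\log\frac1{\mathbb P'[E]}-\log2, \tag{8}$$

where $\mathrm{kl}$ is the binary relative entropy. Since the arms are independent, any step can be simulated by single pulls.

Suppose that an algorithm succeeds with budget $B$. Abort its simulation as soon as the payment exceeds $B$, and regard a run that aborts or idles forever as returning nothing. The algorithm still succeeds. Under $\mathbb P_0$, its expected number of pulls is at most $4(B+1)$.

At least $k-1\ge k/2$ arms are each returned with $\mathbb P_0$-probability at most $1/2$. One of them, $j$, has $\mathbb E_0N_j\le8(B+1)/k$. Applying (8) to the event that $j$ is not returned gives

$$176\,\epsilon^2(B+1)/k\ge L/2-\log2\ge L/4 .$$

Thus $B+1\ge H/704$. Since $H$ is large, $B\ge H/1000$.

For a $T$-step algorithm with an unlimited budget, $N_j\le T$, and the same event gives $22\epsilon^2T\ge L/4$. Now choose $j$ that is returned with $\mathbb P_0$-probability at most $1/k$. Apply (8) from $\mathbb P_j$ to $\mathbb P_0$, with the event that $j$ is returned. This gives $22\epsilon^2T\ge(1-\delta)\log k-\log2$. Together, the two bounds yield $T=\Omega(\epsilon^{-2}\log(W/\delta))$. $\square$
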